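# When Randomization Removes the Discretization Error: The Optimal Cost of Simulating Langevin Dynamics without Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Langevin schemes aim at high accuracy from few gradient evaluations and little smoothness. We determine how far this can go. Consider $\mathrm dX_t=b(t,X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$ in $\mathbb R^d$, where $b$ is measurable and $|b|\le G$. The least expected number of drift evaluations needed to sample $X_T$ within total variation distance $\varepsilon$ is
$$G^2T+G\sqrt{T\min\{d,\log(1/\varepsilon)\}},$$
up to absolute constants and powers of $\log(e+G^2T)$. The case $\varepsilon=0$ is included, so exact simulation over a fixed horizon costs $\Theta(\sqrt d)$ evaluations. The lower bounds hold already for smooth gradient drifts. The upper bound starts from an explicit scheme with one evaluation per step and removes its bias by rare corrections on dyadic time intervals. As an application, we sample log-Sobolev targets with superlinearly growing gradients at a cost that is polylogarithmic in $1/\varepsilon$.

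**Keywords:** Langevin dynamics, randomized time grid, exact simulation, query complexity, non-smooth drift

**MSC Classification:** 60H35, 65C30, 65C05, 68Q17

## 1 Introduction

A standard way to sample from $\pi(\mathrm dx)\propto e^{-U(x)}\mathrm dx$ on $\mathbb R^d$ is to simulate the diffusion
$$\mathrm dX_t=b(t,X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,\qquad X_0=x_0,\tag{1.1}$$
with $b=-\nabla U$. Evaluating the drift is usually the expensive operation. The basic question is therefore how many evaluations a given accuracy requires, and how this number depends on the dimension and on the smoothness of $b$.

### 1.1 Randomized and exact Langevin algorithms

Shen and Lee [20] introduced the randomized midpoint method, which evaluates the gradient at a random time within each step. Wang and Yang [23] reduced the work to one evaluation per step. Their randomized splitting Langevin Monte Carlo (RSLMC) algorithm is a Brownian motion interrupted by gradient moves at random times. Under dissipativity, a log-Sobolev inequality and a Lipschitz gradient, it reaches accuracy $\varepsilon$ in $\mathcal W_2$ with $\widetilde O(\sqrt d/\varepsilon)$ evaluations. When the local Lipschitz constant grows like $|x|^\gamma$, their projected variant needs $\widetilde O(d^{(11\gamma+2)/4}/\varepsilon)$.

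Further analyses of Euler and midpoint schemes appear in [1, 10, 18, 19, 21]. For bounded measurable drifts, the Euler scheme has order $1/2$ in total variation [4]. All these bounds are polynomial in $1/\varepsilon$, which suggests a first question.

**(Q1).** *How accurate can a randomized scheme be with one drift evaluation per step, if the drift has no regularity at all?*

Rejection sampling can do much better than a fixed order. Beskos and Roberts [5] simulate diffusions exactly when the drift is a smooth gradient. Blanchet and Zhang [7] removed the gradient assumption, at infinite expected running time. Blanchet, Jin and Liu [6] recently constructed exact samplers for multivariate diffusions and their bridges, under ellipticity and bounds on derivatives of the coefficients. Both [6] and [7] allow state-dependent noise, which we do not treat.

In high dimension, first-order rejection sampling [8, 11] gives costs polylogarithmic in $1/\varepsilon$. It works on successive short steps, so the logarithms multiply the number of steps. We know of no result that identifies the optimal cost of exact or highly accurate simulation.

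**(Q2).** *Among all algorithms, what is the optimal dependence on $d$ and $\varepsilon$? What is the price of $\varepsilon=0$, and must it be paid again on every time interval?*

**(Q3).** *Does smoothness or gradient structure lower that price?*

We answer these questions for bounded drifts.

Several of our ingredients are known. Proposition 2.3 is a parametrix representation of the kind used for unbiased estimation in [2, 3, 13]. Encoding a drift by flipping the sign of a symmetric increment is the idea of the Barker proposal [16] and of skew-symmetric schemes [15]. Making an approximate sampler exact through a rarely executed correction is a familiar device, used for instance in [12]. The new part of the upper bound is the construction of corrections with exponentially small *range*, together with their arrangement over dyadic time scales.

### 1.2 Contributions of this work

- We give an explicit unadjusted scheme with one evaluation per step and mean step size $h$. Its total variation error is at most $\frac12G^2(T+5h)e^{-1/(2G^2h)}$ in every dimension (Proposition 3.1).
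- Our main result determines the optimal cost of simulating (1.1), up to factors that depend on neither $d$ nor $\varepsilon$ (Theorems 3.2 and 3.3). The cost grows like $\sqrt{\log(1/\varepsilon)}$ until it saturates at $\sqrt d$. This term is added to the cost of following the dynamics, and it grows only like $\sqrt T$.
- The upper bound holds for all measurable, time-dependent drifts bounded by $G$. The lower bounds hold for smooth autonomous gradients. Every class between these two thus has the same complexity, up to the same factors.
- Under the assumptions of [23], we replace the factor $1/\varepsilon$ by logarithms. We also lower the dimension exponent in the superlinear case, for example from $6$ to $5/3$ when $\gamma=2$ (Corollary 3.5).

Section 2 introduces the random grids, and Section 3 states the results. Sections 4, 5 and 6 contain the proofs. Section 7 lists what remains open.

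## 2 Langevin dynamics on a random time grid

### 2.1 Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $[a]=\max\{-1,\min\{a,1\}\}$ for clipping. The total mass of the variation of a signed measure is $\|\cdot\|_1$, and $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$. Outside Corollary 3.5 and its proof, $c$ and $C$ denote positive absolute constants that may change from line to line.

**Assumption 2.1.** The drift $b:[0,T]\times\mathbb R^d\to\mathbb R^d$ is Borel measurable, and $|b|\le G$.

By Girsanov's theorem, (1.1) then has a unique weak solution, which is a Markov process.

An *algorithm* knows $d,G,T,\varepsilon$ and $x_0$. It may evaluate $b$ at adaptively chosen points, and may draw random variables from any law determined by what it has seen. It stops almost surely and returns a point $Y$. Its *cost* is the supremum over $b$ of the expected number of evaluations. Other operations are not counted.

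Let $\mathrm{comp}(d,G,T,\varepsilon)$ be the infimum of the cost over all algorithms such that
$$\mathrm{TV}(\mathcal L(Y),\mathcal L(X_T))\le\varepsilon\quad\text{for every $b$ satisfying Assumption 2.1.}$$

### 2.2 A weighted representation of the diffusion

Multiplying space by $G/2$ and time by $G^2/2$ turns (1.1) into
$$\mathrm dX_t=b(t,X_t)\,\mathrm dt+\mathrm dB_t,\qquad |b|\le1,\tag{2.1}$$
where $B$ is a standard Brownian motion. We use this normalization here and in Section 4.

Fix an interval $[l,u]$, a number $\sigma>0$ and a continuous integrable function $\theta:[l,u)\to[0,\infty)$. For $l\le t<t'\le u$, put
$$\lambda(t,t')=\theta(t)+\frac{\sigma}{\sqrt{t'-t}},\qquad \Phi(t,t')=\exp\Big(-\int_t^{t'}\lambda(r,t')\,\mathrm dr\Big).$$

The *$(\theta,\sigma)$-grid* is generated backwards from $u$. From the current point $t'$, stop with probability $\Phi(l,t')$. Otherwise move to a point $t\in(l,t')$, which has sub-probability density $\lambda(t,t')\Phi(t,t')$. The $N$ points produced in this way are called *marked*.

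**Proposition 2.2 (Moments of the grid size).** For every $z\ge1$,
$$\mathbb E[z^N]\le2\exp\Big(16\pi z^2\sigma^2(u-l)+4z\int_l^u\theta\Big).$$

*Proof.* Let $F_k(t')=\mathbb E[z^{\min\{N,k\}}]$ for the grid started at $t'$. Then $F_0=1$ and
$$F_{k+1}(t')\le1+z\int_l^{t'}\lambda(t,t')F_k(t)\,\mathrm dt .$$
Set $F(t)=2\exp(16\pi z^2\sigma^2(t-l)+4z\int_l^t\theta)$. Since $F'\ge4z\theta F$ and $\int_0^\infty r^{-1/2}e^{-ar}\mathrm dr=\sqrt{\pi/a}$, we have
$$z\int_l^{t'}\theta F\le\tfrac14F(t'),\qquad z\int_l^{t'}\frac{\sigma F(t)}{\sqrt{t'-t}}\,\mathrm dt\le\tfrac14F(t').$$
Also $1\le F/2$. By induction $F_k\le F$ for all $k$. ∎

Order the grid as $l=t_0<t_1<\dots<t_{N+1}=u$, and let $B$ start from $x$ at time $l$, independently of the grid. Write $\tau_j=t_{j+1}-t_j$. For a marked point $t_j$, put
$$\lambda_j=\lambda(t_j,t_{j+1}),\qquad b_j=b(t_j,B_{t_j}),\qquad a_j=\frac{\langle b_j,B_{t_{j+1}}-B_{t_j}\rangle}{\lambda_j\tau_j}.\tag{2.2}$$
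For an unmarked point, put $b_j=0$ and $a_j=0$. Given the grid and the past, $a_j$ is a centered Gaussian with variance at most $\sigma^{-2}$.

**Proposition 2.3 (Weighted representation).** If $X$ solves (2.1) with $X_l=x$, then for every bounded Borel function $f$,
$$\mathbb E f(X_u)=\mathbb E\Big[f(B_u)\prod_j(1+a_j)\Big].$$

*Proof.* Let $H$ be the semigroup of $B$, and let $p_t=\mathcal L(X_t)$. For $f\in C_b^\infty$, apply Itô's formula to $\Phi(t,t')H_{t'-t}f(X_t)$ on $[l,t']$. We have $\partial_t\Phi=\lambda\Phi$. Moreover $\nabla H_\tau f(x)=\mathbb E[f(x+\zeta)\zeta/\tau]$ with $\zeta\sim\mathcal N(0,\tau I)$. Hence, as an identity between measures,
$$p_{t'}=\Phi(l,t')\,\delta_xH_{t'-l}+\int_l^{t'}\lambda(t,t')\Phi(t,t')\,p_tK_{t,t'}\,\mathrm dt,\tag{2.3}$$
where, with $\tau=t'-t$,
$$K_{t,t'}f(x)=\mathbb E\Big[\Big(1+\frac{\langle b(t,x),\zeta\rangle}{\lambda(t,t')\tau}\Big)f(x+\zeta)\Big].$$
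This signed kernel has norm at most $1+1/\sigma$. Iterating (2.3) $k$ times gives the claimed expectation restricted to $\{N<k\}$, plus a remainder of norm at most $(1+1/\sigma)^k\,\mathbb P(N\ge k)$. The remainder tends to zero by Proposition 2.2. ∎

The factors $1+a_j$ can be negative, but the clipped factors $1+[a_j]$ can be sampled directly. Draw a Gaussian increment, compute $a_j$, keep the increment with probability $(1+[a_j])/2$, and otherwise reverse its sign. Since $[a_j]$ is odd in the increment, the result has density $1+[a_j]$ with respect to the Gaussian law. We call this the *sign-flip scheme*.

## 3 Main results

### 3.1 Non-asymptotic error bound for an unadjusted scheme

For $\theta=0$, the sign-flip scheme takes the following form in the units of (1.1).

Fix $h>0$. Starting from $T$, lay down backwards independent gaps distributed as $hE^2/2$, where $E$ is standard exponential. Let $t_1<\dots<t_N$ be the points that fall in $(0,T)$, and let $t_{N+1}=T$. With independent $\xi_j\sim\mathcal N(0,I)$, set $Y_1=x_0+\sqrt{2t_1}\,\xi_0$. For $1\le j\le N$, set
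$$Y_{j+1}=Y_j\pm\sqrt{2(t_{j+1}-t_j)}\,\xi_j,\qquad \mathbb P(+)=\tfrac12+\tfrac12\big[\sqrt h\,\langle b(t_j,Y_j),\xi_j\rangle\big].\tag{3.1}$$

**Proposition 3.1 (Exponentially small bias).** Under Assumption 2.1, the scheme (3.1) uses $\mathbb EN\le T/h+5$ evaluations, and
$$\mathrm{TV}(\mathcal L(Y_{N+1}),\mathcal L(X_T))\le\tfrac12G^2(T+5h)\exp\Big(-\frac1{2G^2h}\Big).$$

This answers (Q1). For $G^2T\ge1$, the resulting cost is of order $G^2T\log(G^2T/\varepsilon)$. The next theorem shows that this is still not optimal.

### 3.2 The optimal cost of approximate and exact simulation

For $0\le\varepsilon\le1/100$, put
$$n=\min\{d,\log(1/\varepsilon)\},\qquad \Lambda=\log(e+G^2T).$$
In particular, $n=d$ when $\varepsilon=0$.

**Theorem 3.2 (Main result: upper bound).** For all $d\ge1$, $G,T>0$ and $0\le\varepsilon\le1/100$,
$$\mathrm{comp}(d,G,T,\varepsilon)\le C\big(1+G\sqrt{Tn}+G^2T\Lambda^2\big).$$

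**Theorem 3.3 (Main result: lower bounds).** For the same parameters:

1. $1+\mathrm{comp}(d,G,T,\varepsilon)\ge cG\sqrt{Tn}$ whenever $n\ge G^2T$;
2. $1+\mathrm{comp}(d,G,T,\varepsilon)\ge cG^2T/\Lambda$ always.

Both bounds hold even if the algorithm need only be correct for autonomous drifts $b=-\nabla U$ with $U\in C^\infty$, $|b|\le G$ and $\|\nabla^kb\|_\infty\le C_kG^{k+1}$ for all $k\ge1$. Here the $C_k$ are suitable absolute constants.

Write $\Psi=1+G^2T+G\sqrt{Tn}$. The two theorems give, for all parameters,
$$c\,\Psi/\Lambda\le1+\mathrm{comp}\le C\Lambda^2\,\Psi .$$
If $G^2T\le1$ or $n\ge G^2T\Lambda^4$, the bounds match up to absolute constants:
$$1+\mathrm{comp}(d,G,T,\varepsilon)\asymp1+G\sqrt{T\min\{d,\log(1/\varepsilon)\}} .$$
This answers (Q2) and (Q3). Table 1 gives a comparison for a fixed horizon and fixed bounds on the drift. Its first row concerns a different class of drifts and a different metric.

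**Table 1.** Expected number of drift evaluations.

| Source | Drift | Guarantee | Evaluations |
|---|---|---|---|
| RSLMC [23] | Lipschitz, dissipative gradient | $\mathcal W_2\le\varepsilon$ | $O(\sqrt d/\varepsilon)$ |
| Euler [4] | bounded measurable | $\mathrm{TV}\le\varepsilon$ | $O(\varepsilon^{-2})$ for fixed $d$ |
| [7] | smooth | exact | infinite |
| Proposition 3.1 | bounded measurable | $\mathrm{TV}\le\varepsilon$ | $O(\log(1/\varepsilon))$ |
| Theorems 3.2, 3.3 | bounded measurable | $\mathrm{TV}\le\varepsilon$ | $\Theta(\sqrt n)$ |
| Theorems 3.2, 3.3 | bounded measurable | exact | $\Theta(\sqrt d)$ |

### 3.3 Sampling beyond log-concavity and gradient Lipschitzness

Unbounded drifts can be treated by subtracting a frozen gradient on short intervals. We state the outcome in the setting of [23]. The value $\gamma=0$ is the gradient Lipschitz case.

**Assumption 3.4.** The target $\pi\propto e^{-U}$ satisfies a log-Sobolev inequality with constant $C_{\rm LS}$. There are $m_1,m_2,L_0>0$ and $\gamma\ge0$ such that $|\nabla U(0)|\le L_0\sqrt d$ and, for all $x,y$,
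$$\langle x,\nabla U(x)\rangle\ge m_1|x|^2-m_2d,\qquad \langle x-y,\nabla U(x)-\nabla U(y)\rangle\ge-L_0|x-y|^2,$$
$$|\nabla U(x)-\nabla U(y)|\le L_0(1+|x|^\gamma+|y|^\gamma)|x-y|.$$

**Corollary 3.5.** Let Assumption 3.4 hold, let $0<\varepsilon\le1/2$, and put
$$\ell=\log(2d/\varepsilon),\qquad q=\max\Big\{\frac{1+\gamma}2,\frac{1+2\gamma}3\Big\}.$$
One can generate $Y$ with $\mathcal W_2(\mathcal L(Y),\pi)\le\varepsilon$ using at most $C\ell^{3/2}(d+\ell)^q$ gradient evaluations on average. Using only the unadjusted scheme (3.1) on each interval, $C\ell^2(d+\ell)^q$ evaluations suffice. The constant $C$ depends only on $C_{\rm LS},m_1,m_2,L_0$ and $\gamma$.

We do not claim that this corollary is optimal. For $\gamma=0$, samplers built on other dynamics have better dimension dependence [9].

### 3.4 Technical overview

**Step 1.** With a small but explicit probability $r$, the sign-flip scheme meets no marked point and returns a Gaussian. This part of its law does not depend on $b$, and we use it as a reserve of positive mass.

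**Step 2.** Condition on the endpoint of an interval. Unless the endpoint lies unusually far in the direction of the drift, clipping requires a large deviation of a one-dimensional Gaussian. Importance sampling then estimates the resulting error in the density ratio without bias, by a random number in $[-r,r]$. The reserve can absorb an error of this size.

**Step 3.** The excluded endpoints are themselves large deviations, once we condition on the endpoint of an interval twice as long. Their error is absorbed by the reserve of that longer interval, and we continue up a dyadic tree.

**Step 4.** Only the root leaves an error, of size $e^{-cs^2}$. To achieve this, the grid must have intensity at least $s/\sqrt{T-t}$, which costs $O(s\sqrt T)$ evaluations. When $s\ge C\sqrt d$, a union bound over directions allows the last error to be absorbed as well.

**Step 5.** For the lower bound, a slab of width $C/G$ with opposing drift reduces the probability of the outputs behind it by a constant factor. An accurate algorithm must therefore inspect a constant fraction of the slabs between $x_0$ and its own output.

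## 4 Proofs of the upper bounds

We work with (2.1) and $x_0=0$. From Subsection 4.2 on, $T$ denotes the normalized horizon.

### 4.1 Proof of Proposition 3.1

After normalization, (3.1) is the sign-flip scheme with $\theta=0$ and $\sigma^2=1/(G^2h)$. Let $\tilde p_{t'}$ be its output law when the grid is started at $t'$. It satisfies (2.3) with $K$ replaced by the clipped Markov kernel $\tilde K$. For a standard normal variable $Z$,
$$\|K(x,\cdot)-\tilde K(x,\cdot)\|_1\le\mathbb E(|Z|/\sigma-1)_+\le\sigma^{-2}e^{-\sigma^2/2}=:\eta .$$
Write $p_tK-\tilde p_t\tilde K=p_t(K-\tilde K)+(p_t-\tilde p_t)\tilde K$. Then $D(t)=\|p_t-\tilde p_t\|_1$ satisfies
$$D(t')\le\int_0^{t'}\lambda(t,t')\Phi(t,t')\,(D(t)+\eta)\,\mathrm dt .$$
Since $D\le2$ and $N<\infty$ almost surely, iteration bounds the terminal value of $D$ by $\eta\,\mathbb EN$.

In the original units, the gaps have mean $h$ and second moment $6h^2$. Lorden's inequality [17] bounds the mean overshoot of a renewal process by the second moment of a gap divided by its mean. Together with Wald's identity, it gives $(\mathbb EN+1)h\le T+6h$. Both claims follow. ∎

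### 4.2 A dyadic family of grids and weights

Let $A\ge1$ be a large absolute constant. It will have to satisfy finitely many numerical conditions. Let $k_0\ge0$ be the least integer such that $\delta:=2^{-k_0}T\le A^{-2}$, and put $\kappa=9(k_0+1)^2/\delta$. Then
$$\sqrt\kappa\ge3A(k_0+1),\qquad \kappa T=9(k_0+1)^22^{k_0}\le C\big(1+T\log^2(e+T)\big).\tag{4.1}$$

Bisect the root interval $I_0=[0,T]$ repeatedly, down to leaves of length $\delta$. Write $I=[l_I,u_I]$ for a node of this tree.

Fix a parameter $s\ge s_0:=2A\sqrt{\kappa T}$. Starting from $\theta_{I_0}(t)=s/\sqrt{T-t}$, define recursively, for each node $I$ and each child $I'$ of $I$,
$$\mu_I=\kappa|I|+\int_I\theta_I,\qquad \sigma_I=A\sqrt{\mu_I},\qquad \theta_{I'}(t)=\theta_I(t)+\frac{\sigma_I}{\sqrt{u_{I'}-t}}.\tag{4.2}$$
Note that $\mu_I\ge9(k_0+1)^2$ and $\sigma_I\ge1$.

On each leaf $L$, draw an independent $(\theta_L,\sigma_L)$-grid. The grid of a node $I$ is the union of the grids of its leaves. The leaf endpoints are unmarked, and $N_I$ is the number of marked points.

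Finally, define the reserves. For a leaf, set $r_L=e^{-2\mu_L}$. For a node with children $I_1,I_2$, set $r_I=r_{I_1}r_{I_2}/2$.

**Lemma 4.1.** For every node $I$, every leaf $L$ and every $z\ge1$,
$$\mathbb E[z^{N_I}]\le e^{165z^2\mu_I},\qquad \mathbb P(N_L=0)\ge2r_L,\qquad r_I\ge e^{-9\mu_I},\qquad \sum_Ir_I\le\tfrac12 .$$
Moreover, $\mu_{I_0}=\kappa T+2s\sqrt T\le s^2/A^2$.

*Proof.* By (4.1), (4.2) and $|I|\le\mu_I/\kappa$,
$$\mu_{I_1}+\mu_{I_2}=\mu_I+2\sqrt2A\sqrt{\mu_I|I|}\le\Big(1+\frac1{k_0+1}\Big)\mu_I .$$
Hence $\sum_{L\subset I}\mu_L\le3\mu_I$.

For a leaf we have $\sigma_L^2\delta\le\mu_L$ and $\mu_L\ge9$. Proposition 2.2 therefore gives $\mathbb E[z^{N_L}]\le e^{55z^2\mu_L}$, and the first claim follows by independence. Next,
$$\mathbb P(N_L=0)\ge e^{-\mu_L-2\sqrt{\mu_L}}\ge2r_L,\qquad r_I=2\prod_{L\subset I}\frac{r_L}2\ge\prod_{L\subset I}e^{-3\mu_L}\ge e^{-9\mu_I}.$$
There are fewer than $2^{k_0+1}$ nodes, and each has $r_I\le e^{-18(k_0+1)^2}$. This bounds the sum of the reserves.

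Finally, $s\ge s_0$ and $A\sqrt T\le\sqrt{\kappa T}/3$ give $A^2\kappa T\le s^2/4$ and $2A^2s\sqrt T\le s^2/3$. ∎

Let $t_0<t_1<\cdots$ be the grid of $I$, and keep the notation (2.2). Put
$$\Pi_I=\prod_j(1+a_j),\qquad \bar\Pi_I=\prod_j(1+|a_j|),\qquad V_j=\frac{B_{u_I}-B_{t_j}}{u_I-t_j},$$
$$\mathcal G_I=\big\{|\langle b_j,V_j\rangle|\le\theta_I(t_j)\ \text{ for every marked }t_j\in I\big\}.$$
Define weights from the leaves upwards by
$$\Omega_I^-=\begin{cases}\prod_j(1+[a_j])&\text{if $I$ is a leaf},\\ \Omega_{I_1}\Omega_{I_2}&\text{otherwise},\end{cases}\qquad \Omega_I=\begin{cases}\Pi_I&\text{on }\mathcal G_I,\\ \Omega_I^-&\text{off }\mathcal G_I.\end{cases}$$
By induction, $|\Omega_I|\le\bar\Pi_I$ and $|\Omega_I^-|\le\bar\Pi_I$.

Let $\Gamma_I$ be the Brownian transition kernel over $I$. Let $P_I$ be the signed kernel $P_If(x)=\mathbb E_x[\Omega_If(B_{u_I})]$, and define $P_I^-$ in the same way from $\Omega_I^-$. For a leaf, $P_I^-$ is the kernel of the sign-flip scheme. For any other node, $P_I^-=P_{I_1}P_{I_2}$.

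Write $\mathbb E_{x,y}$ for expectation over the grid and an independent Brownian bridge from $x$ to $y$ on $I$. Then
$$P_I(x,\mathrm dy)=P_I^-(x,\mathrm dy)+e_I(x,y)\,\Gamma_I(x,\mathrm dy),\qquad e_I(x,y)=\mathbb E_{x,y}[\Omega_I-\Omega_I^-].\tag{4.3}$$

### 4.3 Bounded estimators of the corrections

An *$R$-estimator* of a real number $m$ is a procedure that returns a random number in $[-R,R]$ with mean $m$, and evaluates $b$ at most once on average.

Fix a node $I=[l,u]$ and endpoints $x,y$. Under the bridge law, given the grid and the path up to $t_j$, the vector $V_j$ is known and
$$\eta_j:=B_{t_{j+1}}-B_{t_j}-\tau_jV_j\sim\mathcal N(0,\rho_jI),\qquad \rho_j=\tau_j\,\frac{u-t_{j+1}}{u-t_j}\le\tau_j .$$
For $t_{j+1}<u$, direct substitution gives
$$V_{j+1}=V_j-\frac{\eta_j}{u-t_{j+1}}.\tag{4.4}$$

For a given grid, a *test* consists of numbers $v\ge0$ and $z\ge1$, together with vectors $\alpha_j$ such that $\sum_j\rho_j|\alpha_j|^2\le v^2$. Each $\alpha_j$ must be a known function of the positions and drift values up to time $t_j$. A path *passes* the test if
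$$\sum_j\langle\alpha_j,\eta_j\rangle\ge v^2\tag{4.5}$$
and
$$|\langle b_j,V_j\rangle|+\frac{\rho_j}{\tau_j}|\alpha_j|\le z\lambda_j\quad\text{for every marked }t_j .\tag{4.6}$$

**Lemma 4.2.** Suppose that each grid is assigned a countable family of tests $(v_\iota,z_\iota,\alpha^\iota)$. Let $F$ be a known function of the grid, the positions $B_{t_j}$ and the values $b_j$. Assume that $|F|\le2\bar\Pi_I$, and that $F=0$ on paths that pass no test. If
$$R\ge2\,\mathbb E\sum_\iota(1+N_I)(3z_\iota)^{N_I}e^{-v_\iota^2/2},\tag{4.7}$$
then $\mathbb E_{x,y}F$ has an $R$-estimator.

*Proof.* Write $F=\sum_\iota F_\iota$, where $F_\iota$ is the restriction of $F$ to the paths whose first passed test is $\iota$. Put $c_\iota=2(3z_\iota)^{N_I}e^{-v_\iota^2/2}$.

Draw a grid and an index $\iota$ from the measure $R^{-1}c_\iota\,\mathbb P(\mathrm d\,\text{grid})$. This measure does not depend on $b$, and has mass at most one by (4.7). With the remaining probability, return $0$.

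Now generate the path one step at a time. At a marked point, evaluate $b_j$, and return $0$ if (4.6) fails there. Set
$$w_j=(1+|a_j|)\exp\big(\langle\alpha_j,\eta_j\rangle-\tfrac12\rho_j|\alpha_j|^2\big).$$
Let $m_j$ be the mean of $w_j$ over $\eta_j\sim\mathcal N(0,\rho_jI)$, and draw $\eta_j$ from this Gaussian reweighted by $w_j/m_j$. No further evaluation is needed for this.

For an unmarked step, $m_j=1$. For a marked step, $a_j=\langle b_j,V_j+\eta_j/\tau_j\rangle/\lambda_j$, and the exponential factor shifts the mean of $\eta_j$ to $\rho_j\alpha_j$. Thus (4.6) gives
$$m_j\le1+z_\iota+\frac1{\lambda_j\sqrt{\tau_j}}\le3z_\iota .$$

At the end, return
$$\frac R{c_\iota}\,F_\iota\prod_j\frac{m_j}{w_j}.$$
By change of measure, the output has mean $\mathbb E_{x,y}F$. On a path that passes test $\iota$, (4.5) gives $\prod_jw_j\ge e^{v_\iota^2/2}\bar\Pi_I$. The output therefore lies in $[-R,R]$. The expected number of evaluations is at most $R^{-1}\mathbb E\sum_\iota c_\iota N_I\le1$. ∎

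**Lemma 4.3.** If $A$ is large enough, then $e_I(x,y)$ has an $r_I$-estimator for every node $I$ and all $x,y$.

*Proof.* Let $F=\Omega_I-\Omega_I^-$, and suppose $F\ne0$. Then $\mathcal G_I$ holds and $\Omega_I^-\ne\Pi_I$. There are two cases.

- If $I$ is a leaf, some marked point $t_i$ has $|a_i|>1$. Put $u'=t_{i+1}$.
- Otherwise, $\mathcal G_{I'}$ fails for a child $I'$, at some marked point $t_i$. Put $u'=u_{I'}$.

In both cases,
$$\Big|\Big\langle b_i,\frac{B_{u'}-B_{t_i}}{u'-t_i}\Big\rangle\Big|>\theta_I(t_i)+\frac{\sigma_I}{\sqrt{u'-t_i}},\qquad |\langle b_i,V_i\rangle|\le\theta_I(t_i).\tag{4.8}$$
In particular $u'<u$. Write $u'=t_k$. By (4.4),
$$\frac{B_{u'}-B_{t_i}}{u'-t_i}-V_i=\frac1{u'-t_i}\sum_{j=i}^{k-1}\beta_j\eta_j,\qquad \beta_j=\frac{u-u'}{u-t_{j+1}}\in(0,1].$$

For each marked $t_i$ with $u'<u$ and each sign, define a test by $v=\sigma_I$, $z=1$ and
$$\alpha_j=\pm\frac{\sigma_I\beta_j}{\sqrt{u'-t_i}}\,b_i\quad(i\le j<k),\qquad \alpha_j=0\quad\text{otherwise}.$$
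Since $\sum_{j=i}^{k-1}\rho_j\le u'-t_i$, we have $\sum_j\rho_j|\alpha_j|^2\le v^2$. By (4.8), one of the two signs satisfies (4.5). For marked $t_j$ with $i\le j<k$, the event $\mathcal G_I$ gives
$$|\langle b_j,V_j\rangle|+|\alpha_j|\le\theta_I(t_j)+\frac{\sigma_I}{\sqrt{u'-t_j}}\le\lambda_j .$$
At the other marked points, (4.6) follows from $\mathcal G_I$ alone.

Thus $F$ vanishes unless one of at most $2N_I$ tests is passed. By Lemma 4.1, the right side of (4.7) is at most
$$4\,\mathbb E[12^{N_I}]\,e^{-\sigma_I^2/2}\le4\exp\big((165\cdot12^2-A^2/2)\mu_I\big)\le e^{-9\mu_I}\le r_I$$
for large $A$. Now apply Lemma 4.2. ∎

The dimension has played no role so far. It enters in the next lemma, which is needed only for exact simulation.

**Lemma 4.4.** Let $I=I_0$, $x=0$, $s\ge\max\{s_0,A\sqrt d\}$ and $|y|\le s\sqrt T/2$. Let $F$ be a known function of the grid, the positions and the drift values, with $|F|\le2\bar\Pi_{I_0}$ and $F=0$ on $\mathcal G_{I_0}$. If $A$ is large enough, then $\mathbb E_{0,y}F$ has an $(r_{I_0}/2)$-estimator.

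*Proof.* Fix a $\frac12$-net of the unit sphere with at most $5^d$ points. For every vector $w$, some $\omega$ in the net satisfies $\langle\omega,w\rangle\ge|w|/2$.

Off $\mathcal G_{I_0}$, the maximum of $|V_j|\sqrt{T-t_j}$ over the marked points lies in $(2^ks,2^{k+1}s]$ for some integer $k\ge0$. Let it be attained at $t_i$. Since $V_0=y/T$, we have $|V_0|\sqrt{T-t_i}\le s/2$. By (4.4), some $\omega$ in the net therefore satisfies
$$\sqrt{T-t_i}\,\sum_{j<i}\frac{\langle\omega,\eta_j\rangle}{T-t_{j+1}}=\sqrt{T-t_i}\,\langle\omega,V_0-V_i\rangle>2^{k-2}s.$$

For each triple $(i,k,\omega)$, define a test by $v=2^{k-2}s$, $z=3\cdot2^k$ and
$$\alpha_j=\frac{v\sqrt{T-t_i}}{T-t_{j+1}}\,\omega\quad(j<i),\qquad \alpha_j=0\quad(j\ge i).$$
Then
$$\sum_j\rho_j|\alpha_j|^2=v^2(T-t_i)\Big(\frac1{T-t_i}-\frac1T\Big)\le v^2,\qquad \frac{\rho_j}{\tau_j}|\alpha_j|\le\frac v{\sqrt{T-t_j}}.$$
As $\lambda_j\ge s/\sqrt{T-t_j}$, every path outside $\mathcal G_{I_0}$ passes one of these tests. By Lemma 4.1, the right side of (4.7) is at most
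$$2\cdot5^d\sum_{k\ge0}\exp\big(4^k(165\cdot36^2\mu_{I_0}-s^2/32)\big).$$
Both $\mu_{I_0}$ and $d$ are at most $s^2/A^2$. For large $A$, the displayed quantity is therefore at most $e^{-s^2/128}\le r_{I_0}/2$. ∎

### 4.4 Absorbing the corrections

The procedures below may fail. The *law* of such a procedure is the sub-probability law of the point it returns.

**Lemma 4.5.** There is a known number $M\in[1,2]$ and a procedure with law $P_{I_0}(0,\cdot)/M$ that uses at most $C\mu_{I_0}$ evaluations on average. With probability $r_{I_0}/M$, it takes an *idle* branch, which returns a sample of $\Gamma_{I_0}(0,\cdot)$. The choice of this branch does not depend on $b$.

*Proof.* By induction, we construct for every node a procedure $\mathsf S_I$ whose law from $x$ is $P_I(x,\cdot)/M_I$. It has an idle branch of probability $r_I/M_I$, which returns a sample of $\Gamma_I(x,\cdot)$. This branch is selected in advance, independently of $x$ and $b$.

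First define a procedure $\mathsf S_I^-$ with law $P_I^-/M_I^-$.

- For a leaf, run the sign-flip scheme and set $M_I^-=1$. Using an extra coin, declare idle a sub-event of $\{N_I=0\}$ of probability $2r_I$. Lemma 4.1 allows this.
- For any other node, run $\mathsf S_{I_1}$ and then $\mathsf S_{I_2}$, failing if either fails. Set $M_I^-=M_{I_1}M_{I_2}$. Declare the run idle if both parts are idle.

In both cases, the idle event has probability $2r_I/M_I^-$, and on it the output has law $\Gamma_I$.

Put $M_I=M_I^-+r_I$. The procedure $\mathsf S_I$ chooses one of three branches.

1. With probability $(M_I^--2r_I)/M_I$, run $\mathsf S_I^-$ conditioned on not being idle. The conditioning requires no evaluations.
2. With probability $2r_I/M_I$, draw $y\sim\Gamma_I(x,\cdot)$ and the estimate $\hat e$ of $e_I(x,y)$ from Lemma 4.3. Return $y$ with probability $(r_I+\hat e)/(2r_I)\in[0,1]$, and fail otherwise.
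3. With probability $r_I/M_I$, take the idle branch.

By (4.3), the resulting law is
$$\frac{(P_I^--2r_I\Gamma_I)+(r_I+e_I)\Gamma_I+r_I\Gamma_I}{M_I}=\frac{P_I}{M_I}.$$

Set $M=M_{I_0}$. Then $M\le\prod_I(1+r_I)\le2$.

The first branch contributes at most $M_I^-/M_I\le1$ times the cost of $\mathsf S_I^-$, and the second contributes at most $1$. Summing over the tree bounds the total cost by $\mathbb EN_{I_0}+2^{k_0+1}$. This is at most $C\mu_{I_0}$, by Lemma 4.1 and Jensen's inequality. ∎

### 4.5 Proof of Theorem 3.2

We drop the subscript $I_0$ and the starting point. Let $p=\mathcal L(X_T)$. Proposition 2.3, applied on each leaf, gives
$$p=f\,\Gamma=P+e_*\Gamma,\qquad f(y)=\mathbb E_{0,y}\Pi,\qquad e_*(y)=\mathbb E_{0,y}[\Pi-\Omega].\tag{4.9}$$
The difference $\Pi-\Omega$ vanishes on $\mathcal G$, and its absolute value is at most $2\bar\Pi$.

**Approximate simulation.** Let $\varepsilon>0$, and take $s=s_0+\sqrt{8\log(1/\varepsilon)}$.

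Under the unconditioned Brownian law, given the grid and the past, $\sqrt{T-t_j}\,\langle b_j,V_j\rangle$ is a centered Gaussian with variance at most one. Hence $\mathbb P(\mathcal G^c)\le e^{-s^2/2}\,\mathbb EN$. Successive conditioning also gives $\mathbb E\bar\Pi^2\le\mathbb E[4^N]$. By the Cauchy–Schwarz inequality and Lemma 4.1, for large $A$,
$$\|p-P\|_1\le2\,\mathbb E[4^N]\,e^{-s^2/4}\le e^{-s^2/8}\le\varepsilon .$$

Repeat the procedure of Lemma 4.5 until it succeeds. Each trial succeeds with probability at least $(1-\varepsilon)/2$. The output has law $P/\|P\|_1$, which is within total variation distance $\varepsilon$ of $p$. Since $s_0\sqrt T\le\kappa T$, the cost is at most
$$C\mu\le C\big(\kappa T+\sqrt{T\log(1/\varepsilon)}\big).\tag{4.10}$$

**Exact simulation inside a ball.** Now take $s=\max\{s_0,A\sqrt d\}$, and let $\mathcal B=\{|y|\le s\sqrt T/2\}$. Run the procedure of Lemma 4.5, and fail unless it returns a point $y\in\mathcal B$.

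- If the idle branch was not taken, keep $y$ with probability $1/2$.
- If it was taken, obtain an estimate $\hat e_*$ of $e_*(y)$ from Lemma 4.4, and keep $y$ with probability $(1+\hat e_*/r)/2$.

By (4.9), this procedure has law exactly $\mathbf 1_{\mathcal B}\,p/(2M)$. Its cost is at most $C\mu$.

**Exact simulation outside the ball.** We use the following case of Huber's linear Bernoulli factory [14]. Let $\eta\in(0,1/2]$ be known, and suppose we can flip a coin of unknown bias $w$ with $2w\le1-\eta$. Then a coin of bias $2w$ can be generated with at most $20/\eta$ flips on average.

For $y\notin\mathcal B$, repeat the construction of Subsection 4.2 with the parameter $s(y)=\lceil2|y|/\sqrt T\rceil\ge s$. Its root mass satisfies
$$\mu(y)\le\frac{s(y)^2}{A^2}\le\frac{16|y|^2}{A^2T}.$$
Only countably many parameters occur, so for almost every $y$ they all give the same value of $f(y)$.

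Split $f(y)=\mathbb E_{0,y}[\Pi\mathbf 1_{\mathcal G}]+\mathbb E_{0,y}[\Pi\mathbf 1_{\mathcal G^c}]$. Apply Lemma 4.2 to the first term, with the single test $v=0$, $z=1$, $\alpha=0$. Apply Lemma 4.4 to the second. Using at most two evaluations on average, we obtain an unbiased estimate $\hat f$ with
$$|\hat f|\le R(y):=e^{C_1\mu(y)},$$
where $C_1\ge10$ is an absolute constant independent of $A$.

For the parameter $s(y)$, Lemma 4.5 gives $P\ge r\Gamma$, and Lemma 4.4 gives $|e_*(y)|\le r/2$. Hence $f(y)\ge r/2\ge1/R(y)$ for almost every $y$.

A coin flipped with probability $(1-\hat f/R)/2$ has bias $(1-f/R)/2$. Double this bias by Huber's factory with $\eta=R^{-2}$, and take the complement. We obtain a coin of bias $f(y)/R(y)$, at cost at most $40R(y)^2$.

For large $A$ we have $R(y)^3\le e^{|y|^2/(8T)}$, and therefore
$$\int_{\mathcal B^c}R^3\,\mathrm d\Gamma\le e^{-s^2/32}\int e^{|y|^2/(4T)}\,\Gamma(\mathrm dy)=2^{d/2}e^{-s^2/32}\le1 .$$
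We may thus draw $y$ from the sub-probability measure $\mathbf 1_{\mathcal B^c}R\,\Gamma$, which does not depend on $b$. Keep $y$ with probability $f(y)/R(y)$, and then with probability $1/(2M)$, where $M$ is the number used inside the ball. This procedure has law $\mathbf 1_{\mathcal B^c}\,p/(2M)$ and cost at most $40$.

**Conclusion.** Choose between the last two procedures with a fair coin, and repeat until success. One round has law $p/(4M)$, so it succeeds with probability at least $1/8$. The output has law exactly $p$, and the cost is at most
$$C(\kappa T+\sqrt{Td}).\tag{4.11}$$
Take the better of (4.10) and (4.11), use (4.1), and replace the normalized horizon by $G^2T/2$. ∎

## 5 Proofs of the lower bounds

We return to the units of (1.1), with $x_0=0$. Fix an algorithm of accuracy $\varepsilon$. Let $Y$ be its output and $N$ its number of evaluations.

**Lemma 5.1.** Let $b^*,b^0,\dots,b^{M-1}$ be admissible drifts such that the sets $\{b^j\ne b^*\}$ are pairwise disjoint. Then for every Borel set $D$,
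$$\mathbb E_{b^*}\big[\mathbf 1_D(Y)(1-N/M)_+\big]\le\varepsilon+\max_j\mathbb P_{b^j}(X_T\in D).$$

*Proof.* Run the algorithm on each drift with the same random input. The runs on $b^*$ and $b^j$ agree unless the first of them evaluates the drift in $\{b^j\ne b^*\}$. This happens for at most $N$ indices $j$. The left side is therefore at most $M^{-1}\sum_j\mathbb P_{b^j}(Y\in D)$, and the accuracy of the algorithm gives the claim. ∎

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(0,3)$ and equals $1$ on $[1,2]$. For a width $w\ge1/G$, put $\chi_j(\xi)=\chi(\xi/w-3j)$. These functions have disjoint supports. We call $[(3j+1)w,(3j+2)w]$ the *plateau* of $\chi_j$.

Every drift below has the form $g(\langle\nu,x\rangle)\nu$ for a unit vector $\nu$. It is thus a smooth gradient, and it satisfies the derivative bounds in Theorem 3.3.

### 5.1 Proof of Theorem 3.3(1)

Put
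$$k=\min\{d,\lfloor\tfrac12\log_2(1/\varepsilon)\rfloor\},\qquad R=\frac{\sqrt{2kT}}{12},\qquad w=\frac{C_0}G,\qquad M=\Big\lfloor\frac R{6w}\Big\rfloor,$$
where $C_0$ is a large absolute constant. Then $k\ge n/2$ and $2^k\varepsilon\le1/10$. Since $n\ge G^2T$, we also have $R\ge GT/12$. If $M=0$, the claim is trivial, so assume $M\ge1$.

Let $\nu$ range over the $2^k$ unit vectors $k^{-1/2}(\pm1,\dots,\pm1,0,\dots,0)$. For $0\le j<M$, define
$$b^{\nu,j}(x)=-G\chi_j(\langle\nu,x\rangle)\,\nu,\qquad D_\nu=\{y:\ \nu_iy_i\ge0\text{ for all }i\le k,\ \langle\nu,y\rangle\ge R\}.$$
We claim that
$$\mathbb P_{b^{\nu,j}}(X_T\in D_\nu)\le\tfrac14\,\mathbb P_0(X_T\in D_\nu),\tag{5.1}$$
where $\mathbb P_0$ refers to the zero drift.

Under both drifts, the component of $X$ orthogonal to $\nu$ is the same Brownian motion, independent of $S_t=\langle\nu,X_t\rangle$. Given that component, the event $\{X_T\in D_\nu\}$ has the form $\{S_T\ge a\}$ with $a\ge R$. It suffices to prove (5.1) for such events.

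Let $\varphi(t,\xi)=\mathbb P(\xi+\sqrt{2(T-t)}\,Z\ge a)$, with $Z$ standard normal. Then $\partial_\xi\varphi\ge0$. For $\xi\le R/2$, Mills' inequality gives
$$\frac{\partial_\xi\varphi}{\varphi}\ge\frac{a-\xi}{2(T-t)}\ge\frac R{4T}\ge\frac G{48}.$$

Let $g$ be smooth and nondecreasing, equal to $1/4$ to the left of the plateau of $\chi_j$ and to $1$ to its right. For large $C_0$, we can arrange that $g'\le G/16$ and $g''\le G^2/384$. Since $\partial_t\varphi+\partial_\xi^2\varphi=0$,
$$(\partial_t+\partial_\xi^2-G\chi_j\partial_\xi)(\varphi g)=\varphi\,(g''-G\chi_jg')+\partial_\xi\varphi\,(2g'-G\chi_jg).$$
Off the plateau, this equals $-G\chi_jg\,\partial_\xi\varphi\le0$. The plateau lies in $[0,R/2]$, and there the expression is at most $\varphi g''-\frac G8\partial_\xi\varphi\le0$.

Thus $\varphi(t,S_t)g(S_t)$ is a bounded supermartingale under the drift $b^{\nu,j}$. Letting $t\uparrow T$ gives $\mathbb P(S_T\ge a)\le\varphi(0,0)/4$, which proves (5.1).

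Now apply Lemma 5.1 for each $\nu$, with $b^*=0$, and sum over $\nu$. The sets $D_\nu$ overlap only in Lebesgue null sets, and their union is $D=\{\sum_{i\le k}|y_i|\ge R\sqrt k\}$. Hence
$$\mathbb E_0\big[\mathbf 1_D(Y)(1-N/M)_+\big]\le\tfrac14+2^k\varepsilon\le0.35 .$$
On the other hand, $\mathbb Ee^{-12|Z|}\le1/12$, so Markov's inequality gives
$$\mathbb P_0(X_T\notin D)=\mathbb P\Big(\sum_{i\le k}|Z_i|<\frac k{12}\Big)\le\Big(\frac e{12}\Big)^k\le\frac14 .$$
Therefore $\mathbb P_0(Y\in D)\ge0.74$, and $\mathbb E_0N\ge M/3$. Since $M+1\ge cG\sqrt{Tn}$, the claim follows. ∎

### 5.2 Proof of Theorem 3.3(2)

Put $w=C_0\Lambda/G$ and $M=\lfloor GT/(6w)\rfloor$. We may assume $G^2T\ge32$ and $M\ge1$. Take
$$b^*=Ge_1,\qquad b^j(x)=G(1-2\chi_j(x_1))e_1\quad(0\le j<M),\qquad D=\{y_1\ge GT/2\}.$$
By Chebyshev's inequality, $\mathbb P_{b^*}(X_T\in D)\ge3/4$.

Under $b^j$, the first coordinate can reach $GT/2$ only by crossing the plateau $[\xi_0,\xi_0+w]$, where its drift is $-G$. Define
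$$g(\xi)=\begin{cases}0,&\xi\le\xi_0,\\ e^{G(\xi-\xi_0)}-1-G(\xi-\xi_0),&\xi>\xi_0.\end{cases}$$
This function has a locally Lipschitz derivative, and $g''-Gg'=G^2$ on the plateau. Itô's formula, stopped when the first coordinate reaches $\xi_0+w$, gives
$$\mathbb P_{b^j}(X_T\in D)\le\frac{G^2T}{e^{Gw}-1-Gw}\le\frac14$$
for large $C_0$. Lemma 5.1 now yields $\mathbb E_{b^*}N\ge(\frac12-2\varepsilon)M$. Since $M+1\ge cG^2T/\Lambda$, the claim follows. ∎

## 6 Proof of Corollary 3.5

In this section, constants may depend on $C_{\rm LS},m_1,m_2,L_0$ and $\gamma$. Let $X$ solve (1.1) with $b=-\nabla U$ and $X_0=0$.

**Moments and ergodicity.** Let $g(x)=e^{m_1|x|^2/4}$. Dissipativity gives
$$\Delta g-\langle\nabla U,\nabla g\rangle\le(Cd-c|x|^2)\,g\le-g+e^{Cd}.$$
Hence $\sup_t\mathbb Eg(X_t)\le e^{Cd}$. Also, $\int\langle x,\nabla U\rangle\,\mathrm d\pi=d$ implies $\int|x|^2\mathrm d\pi\le Cd$.

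Under the one-sided Lipschitz condition and the log-Sobolev inequality,
$$\mathcal W_2(\mathcal L(X_t),\pi)\le Ce^{-ct}\,\mathcal W_2(\mathcal L(X_0),\pi),$$
with constants depending only on $L_0$ and $C_{\rm LS}$; see [22] and [23, Section 2.2].

Put $R^2=C_2(d+\ell)$ and $h=c_2R^{-2q}$, with $C_2$ large and $c_2$ small. We can choose an integer $J$ such that $T=Jh\le C\ell$ and $\mathcal W_2(\mathcal L(X_T),\pi)\le\varepsilon/2$.

**One interval.** On the ball of radius $2R$, the gradient is bounded by $CR^{1+\gamma}$ and is $CR^\gamma$-Lipschitz. Start the diffusion from a point $x$ with $|x|\le R$. By Doob's inequality, the event $\{\sup_{t\le h}\sqrt2|W_t|\le R\sqrt h\}$ has probability at least $1-2^{d/2}e^{-R^2/8}$. On this event, for $t\le h$,
$$|X_t-x|\le CR^{1+\gamma}h+R\sqrt h<R,$$
and consequently
$$|\nabla U(X_t)-\nabla U(x)|\le G:=C\big(R^{1+2\gamma}h+R^{1+\gamma}\sqrt h\big).$$
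By the definition of $q$, we have $G^2h\le1$ when $c_2$ is small.

The process $Z_t=X_t-x+t\nabla U(x)$ solves (1.1) with drift
$$(t,z)\mapsto\nabla U(x)-\nabla U(x-t\nabla U(x)+z).$$
Project this drift onto the ball of radius $G$. By pathwise uniqueness, this does not change $Z$ on the event above.

Use Theorem 3.2 to simulate the projected equation up to time $h$, with tolerance $\varepsilon'=\varepsilon^2/(128JR^2)$. If $\hat Z$ is the result, move to $x-h\nabla U(x)+\hat Z$. Since $\log(1/\varepsilon')\le C\ell$, this costs at most $C\sqrt\ell$ evaluations. With Proposition 3.1 in place of Theorem 3.2, it costs at most $C\ell$.

**Accumulated error.** Let $\hat Y$ be the result of $J$ such moves. Telescope the product of the kernels, integrating each one-step error against the law of the true diffusion. For large $C_2$,
$$\mathrm{TV}(\mathcal L(\hat Y),\mathcal L(X_T))\le J\big(\varepsilon'+2e^{-cR^2}\big)\le\frac{\varepsilon^2}{64R^2}.$$
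Let $Y$ be the projection of $\hat Y$ onto the ball of radius $R$. A maximal coupling and the exponential moment bound give
$$\mathcal W_2(\mathcal L(Y),\mathcal L(X_T))\le2R\cdot\frac{\varepsilon}{8R}+\big(\mathbb E\big[|X_T|^2\mathbf 1_{\{|X_T|>R\}}\big]\big)^{1/2}\le\frac\varepsilon2 .$$
Since $J\le C\ell(d+\ell)^q$, both cost bounds follow. ∎

## 7 Conclusion and future work

For bounded drifts, following the dynamics costs about $G^2T$ evaluations. Accuracy adds $G\sqrt{T\log(1/\varepsilon)}$, and this term stops growing at $G\sqrt{Td}$, where the discretization error disappears. Neither smoothness nor gradient structure improves these rates.

Several questions remain open.

- The upper and lower bounds for the term $G^2T$ differ by a factor $\Lambda^3$.
- We count drift evaluations only, and have not bounded the arithmetic cost of the rare corrections.
- The lower bounds do not cover algorithms that also evaluate $U$.
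- We have not determined the optimal cost of exact simulation for unbounded Lipschitz gradients or for state-dependent noise.
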